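# ON THE POINTWISE OPTIMALITY OF SILVERMAN'S PENALIZED LIKELIHOOD DENSITY ESTIMATOR ON THE WHOLE LINE

Claude

*Autonomous unpublished manuscript*

We study the density estimate on the real line which penalizes the likelihood by the integrated squared third derivative of the log density. The only assumption is that the true density has finite roughness. A single smoothing parameter is used, determined by a bound on the roughness and by the confidence level. The error in the log density, and in each of its first two derivatives, attains the two-point lower bound at every such density and every point, in finite samples, up to absolute constant factors in the error and the sample size. This includes points in heavy tails, in gaps between modes and beyond the largest observation. The estimate also yields finite sample confidence intervals whose lengths are optimal in the same sense.

*Key words and phrases.* Penalized likelihood, roughness penalty, tail adaptation, local modulus of continuity, Hellinger distance, confidence interval, extrapolation.

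**1. Introduction.** Silverman (1982), developing the approach of Good and Gaskins (1971), proposed to estimate a density on the line by the maximizer $\hat f$ of

$$\sum_{i=1}^n\log f(X_i)-\alpha R(\log f),\qquad R(g)=\int_{-\infty}^{\infty}(g''')^2. \tag{1.1}$$

The penalty vanishes precisely on the normal densities. His existence and convergence theorems concern a bounded interval, and so leave out this motivating example. He closed by suggesting, on heuristic grounds, that the method might adapt automatically to the tails, a view supported by the equivalent kernel calculations of Silverman (1984).

In this paper the suggestion is proved in a strong form. Let $f_0$ be the true density, let $t\ge\max\{1,\alpha R(\log f_0)\}$, and fix any point $x$. We show that, with probability at least $1-e^{-t}$, the estimate coincides near $x$ with a function $f_0e^v$ for which

$$\alpha R(v)\le Ct,\qquad n\int(e^{v/2}-1)^2f_0\le Ct,$$

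where $C$ is an absolute constant. Thus the local error is that of a smooth perturbation of $f_0$ at the limit of statistical detectability. No moment condition, tail regularity or lower bound on $f_0$ is needed, and there are no logarithmic factors.

The later theory of these estimators, in Cox and O'Sullivan (1990) and Gu and Qiu (1993), is asymptotic and rests on quadratic approximations to the likelihood. Such approximations fail where observations are scarce. Global error bounds on the line are known for other estimators; see Eggermont and LaRiccia (1999) for Good's first penalty, and Ki, Kim and Guntuboyina (2026) for a one-sided variation constraint. Patschkowski and Rohde (2016) adapt to low density regions by selecting a kernel bandwidth at each point, and Ryter and Dümbgen (2024) study the tails of the log-concave maximum likelihood estimator.

Our standard of comparison is the Hellinger modulus of Donoho and Liu (1991), localized at one function as in Cai, Low and Xia (2013). The theory of Donoho and Liu concerns linear functionals on convex sets of densities and does not apply here. Local two-point bounds need not be attainable at all; Compton and Valiant (2025) give positive and negative results for location problems, and see also Wang and Gao (2026). In linear models, regularization gives minimax linear estimates of linear functionals (Li, 1982). Our theorem is a counterpart for densities, in which the optimality holds at each density separately.

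Section 2 gives the lower bound and Section 3 deals with existence. Sections 4 to 6 contain the proof of the upper bound, which is stated in Section 7. Confidence intervals are constructed in Section 8, and explicit rates are given in Section 9.

**2. Definitions and the standard of comparison.** Let $S$ consist of the functions $g$ on the line with $g''$ locally absolutely continuous and $R(g)<\infty$. Write $[g,v]=\int g'''v'''$ and $R_B(g)=\int_B(g''')^2$. For $L>0$, let $\mathcal F(L)$ be the set of densities with $\log f\in S$ and $R(\log f)\le L$. Finite normal mixtures, the logistic density and all Student densities belong to some $\mathcal F(L)$.

The letters $C$ and $c$ denote positive absolute constants which may change from line to line, and $z_\pm=\max(\pm z,0)$. Fix a smooth function $\beta$ with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$. If $p$ is the quadratic Taylor polynomial of $v$ at a point $z$ of an interval $B$, and $r=v-p$, then

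$$|r^{(i)}(y)|\le R_B(v)^{1/2}|y-z|^{5/2-i},\qquad y\in B,\quad i=0,1,2. \tag{2.1}$$

We often use the facts that $\min(1,z^2)\le7(e^{z/2}-1)^2$ and that $(e^{z/2}-1)^2$ decreases as $z$ moves towards zero.

For $j=0,1,2$ define the *local modulus*

$$\omega_j(f,x;L,h)=\sup\Big\{|v^{(j)}(x)|:\ v\in S,\ R(v)\le L,\ \int(e^{v/2}-1)^2f\le h\Big\}. \tag{2.2}$$

Dividing $v$ by $a^{1/2}$ shows that

$$\omega_j(f,x;aL,h)\le a^{1/2}\omega_j(f,x;L,h),\qquad a\ge1. \tag{2.3}$$

The modulus is finite if $h<1$. Otherwise (2.1) would give a sequence of feasible $v$ with $|v|\to\infty$ almost everywhere, contrary to Fatou's lemma. The next result applies Le Cam's two-point method.

THEOREM 2.1. *Let $f\in\mathcal F(L)$, $x\in\mathbf R$, $j\in\{0,1,2\}$ and $4\le t\le n$. Put $\theta(f)=(\log f)^{(j)}(x)$ and $\omega=\omega_j(f,x;L,t/(4n))$.*

(a) *There is $f_1\in\mathcal F(4L)$ such that every estimator of $\theta$ from $n$ observations has, under $f$ or under $f_1$, an error of at least $c\omega$ with probability greater than $e^{-t}$.*

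(b) *Every confidence interval for $\theta$ with coverage at least $1-e^{-t}$ throughout $\mathcal F(4L)$ has, under $f$, length at least $c\omega$ with probability greater than $e^{-t}$.*

PROOF. Put $h=t/(4n)$. For $v$ feasible in (2.2), the density $f_1=fe^v/\int fe^v$ lies in $\mathcal F(4L)$. Since $f^{1/2}$ is within $h^{1/2}$ of a multiple of $f_1^{1/2}$ in $L^2$, we have $(\int\sqrt{ff_1})^2\ge1-h$. The two error probabilities of any test between $f$ and $f_1$ therefore sum to at least

$$\tfrac12(1-h)^n\ge\tfrac12e^{-t/2}>3e^{-t}.$$

Both parts follow if $|\theta(f_1)-\theta(f)|\ge c\omega$. For (b), use the test which chooses $f_1$ when the interval contains $\theta(f_1)$.

For $j\ge1$ any nearly extremal $v$ gives this separation. The same is true for $j=0$ when $\omega\ge16h^{1/2}$, because $|\log\int fe^v|\le4h^{1/2}$. It remains to obtain a separation $ch^{1/2}$ for $j=0$. Change location and scale so that $x=0$ and $L=1$. We shall find $\psi\ge0$ with

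$$\psi(0)=0,\qquad R(\psi)+\int\psi^2f\le C,\qquad\int_{\psi\ge1}f\ge\tfrac13 .$$

Then $v=-ch^{1/2}\psi$ is feasible, and its normalizing constant provides the separation.

Define $s$ by $\int_{-s}^sf=2/3$, and let $s_0$ be a small constant. If $s\ge s_0$, take $\psi(y)=1-\beta(y/s_0)$. Otherwise put $g=\log f$ and $\kappa=-g''(0)$, so that $|g''(y)+\kappa|\le|y|^{1/2}$. Some $y_0\in[-s,s]$ has $f(y_0)\ge1/(3s)$. On a unit interval to one side of $y_0$,

$$g(y)\ge g(y_0)-\tfrac12(\kappa_++2)(y-y_0)^2 .$$

Since $\int f=1$, this forces $\kappa\ge cs^{-2}\ge2$ if $s_0$ is small. Now $g$ is concave on $[-\kappa^2,\kappa^2]$. A log-concave law giving mass at least $2/3$ to $[-s,s]$ has fourth moment at most $Cs^4$ (Borell, 1974). Hence

$$\psi(y)=\beta(y/\kappa^2)y^2/s^2+1-\beta(y/\kappa^2)$$

satisfies $\int\psi^2f\le C$. Also $R(\psi)\le C(s^{-4}\kappa^{-2}+1)\le C$, and $\psi\ge1$ for $|y|\ge s$. ∎

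**3. Existence of the estimator on the line.** A change of scale leaves $\alpha R$ unchanged if $\alpha$ is multiplied by the fifth power of the scale factor. In all the proofs of Sections 3 to 8 we therefore take $\alpha=\frac12$. Put $N=\sum\delta_{X_i}$ and

$$A(g)=\tfrac12R(g)+\int e^g-\int g\,dN,\qquad g\in S.$$

Among the functions $g+\text{constant}$, the one with $\int e^g=n$ minimizes $A$. So $\hat f$ maximizes (1.1) exactly when $\hat g=\log(n\hat f)$ minimizes $A$. This is the device of Silverman (1982, Theorem 3.1).

THEOREM 3.1. *If the sample contains two distinct values, then (1.1) has a unique maximizer among the densities with logarithm in $S$.*

PROOF. Take a minimizing sequence for $A$ with $\int e^g=n$, and a compact interval $B$ with the sample in its interior. Expand $g=g(X_1)+p+r$ at $X_1$ as in (2.1). For a constant $C'$ depending on the sample,

$$\int g\,dN\le\int p\,dN-n\log\int_Be^p+C'\{1+R(g)^{1/2}\}.$$

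A nonconstant quadratic cannot attain its maximum over $B$ at two interior points. The concave function of $p$ on the right therefore tends to $-\infty$ along every ray, and has bounded upper level sets. It follows that $R(g)$ and $p$ remain bounded. So does $g(X_1)$, since $\int_Be^g\le n$ and $A(g)$ is bounded above.

A subsequence thus converges locally uniformly, with third derivatives converging weakly in $L^2$. By Fatou's lemma its limit minimizes $A$. Strict convexity gives uniqueness. ∎

From now on $n\ge2$, and the observations are independent with density $f_0$, where $\log f_0\in S$. Write

$$g_0=\log(nf_0),\quad u=\hat g-g_0,\quad d\mu=e^{g_0}dy,\quad d\hat\mu=e^ud\mu,\quad\nu=N-\mu .$$

Differentiating $A$ gives

$$[\hat g,\psi]=\int\psi\,d(N-\hat\mu)\quad\text{for }\psi\in S\text{ of compact support}. \tag{3.1}$$

If $v=\chi u\in S$ with $0\le\chi\le1$, then $v$ is $\hat\mu$-integrable and

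$$[\hat g,v]\le\int v\,d(N-\hat\mu). \tag{3.2}$$

Indeed $A(\hat g-sv)\ge A(\hat g)$, while $(1-e^{-sv})/s$ is $\hat\mu$-integrable at $s=1$ and increases to $v$ as $s\downarrow0$.

**4. Finite sample properties—preliminaries.** The error on an interval $J$ will be measured by the *energy*

$$\mathcal E_J(v)=R_J(v)+H_J(v)+\int_J(v+1)_-\,dN,\qquad H_J(v)=\int_J(e^{v/2}-1)^2d\mu .$$

The subscript is omitted when $J$ is the line. The plan is to use (3.2) to bound the energy of $u$ on an interval by a small multiple of its energy on a larger one, plus a noise term. This follows the cut-off method of elliptic regularity theory (Giaquinta, 1983). The size of an interval is measured through a partition adapted to $\mu$, in the spirit of Birman and Solomjak (1967).

Put $\tau(I)=\min_z\int_I|y-z|^5d\mu(y)$. Divide each interval $[i,i+1)$, $i$ an integer, from left to right into half-open *cells*. Each cell has $\tau=1$, except the last, which has $\tau\le1$. A cell with $\tau=1$ has $\mu$-mass at least 1, so the procedure stops. The *weight* of a cell is $w(I)=\min\{1,\mu(I)\}$.

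A *run* is an interval, possibly unbounded, which is a union of cells. Its weight is the sum of their weights, and never exceeds $n$. For $y$ in a bounded interval $P$, put $\delta_P(y)=\min\{1,\operatorname{dist}(y,\partial P)\}$.

LEMMA 4.1. *If $P$ is a bounded run, then $\int_P\delta_P^5\,d\mu\ge\{w(P)-5\}/32$.*

PROOF. Outside the first two and last two unit intervals meeting $P$ we have $\delta_P=1$, so each cell there contributes at least its weight. Inside them, $\delta_P\ge\frac12\operatorname{dist}(\cdot,\partial P)$. All but five of the cells there have $\tau=1$ and lie to one side of the midpoint of $P$. Each such cell contributes at least $1/32$. ∎

The next lemma says that a function can be cut off cheaply unless it is large and of one sign on a subinterval.

LEMMA 4.2. *Let a bounded interval $B$ be divided into four consecutive intervals, and let $\chi$ be smooth with $|\chi^{(i)}|\le C|B|^{-i}$ on $B$ for $0\le i\le3$. For $v\in S$ and $\lambda>0$, at least one of the following holds:*

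(i) $R_B(\chi v)\le C\{R_B(v)+\lambda^2\}$;

(ii) *on one of the four intervals, $P$ say, either $v\ge\lambda\delta_P^{5/2}$ throughout or $v\le-\lambda\delta_P^{5/2}$ throughout.*

PROOF. We prove this with $\operatorname{dist}(\cdot,\partial P)$ in place of $\delta_P$. That statement is invariant under $v(y)\mapsto s^{-5/2}v(sy)$, so take $B=[0,1]$. Put $a=\sup_B|v|$ and $\rho^2=R_B(v)$. By (2.1), $R_B(\chi v)\le C(\rho^2+a^2)$. Thus (i) holds unless $a>\max(100\rho,200\lambda)$, which we now assume.

Write $v=a_0+a_1y+a_2y^2+r$. If $|a_2|\ge a/100$, then $|v''|\ge a/100$ on $B$. If not, and $|a_1|\ge a/10$, then $|v'|\ge a/100$. In the remaining case $|v|\ge a/2$.

In the first case $vv'$ has at most three zeros, and in the other cases $v$ has at most one. Choose $P$ with none of these zeros in its interior. Integration gives $|v|\ge(a/200)\operatorname{dist}(\cdot,\partial P)^2$ on $P$, which implies (ii). ∎

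LEMMA 4.3. *Let $p$ be a polynomial of degree at most two and $B$ a compact interval. If $g$ is continuous, $|g-p|\le a$ on $B$ and $g^*=\max_Bg$, then*

$$\int_Be^{(g^*+g)/2}\le Ce^{2a}\int_Be^g. \tag{4.1}$$

*Also, for every $z$,*

$$\int_Be^{p(y)/2}|y-z|^{-1/2}dy\le C\Big(\int_Be^p\Big)^{1/2}. \tag{4.2}$$

PROOF. Let $p^*=\max_Bp$, and let $l(s)$ be the Lebesgue measure of $\{y\in B:p\ge p^*-s\}$. We claim that $l(s)\le4s\,l(1)$ for $s\ge1$. For concave $p$, shrink the set towards a maximizer. Otherwise we may suppose that $p=\kappa y^2$, with its maximum at $b>0$. At least half of the set lies in $[0,b]$, where $p^*-p$ is between $\kappa b(b-y)$ and $2\kappa b(b-y)$, and the claim follows.

Now sum over the layers $i-1\le p^*-p<i$. This gives $\int_Be^{(p^*+p)/2}\le Ce^{p^*}l(1)$, and bounds the left side of (4.2) by $C\{e^{p^*}l(1)\}^{1/2}$. Since $\int_Be^p\ge e^{p^*-1}l(1)$, both assertions follow. ∎

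We turn to the sample. Let $q$ be 1 or 2, and assign to each increasing $q$-tuple $y$ an interval $V(y)$ and a number $\phi(y)\ge0$. Call a family of $q$-tuples of observations *clear* if the tuples share no observation, their intervals are disjoint, and no interval contains an observation outside its own tuple. The following is a fixed sample size form of a familiar Poisson process calculation.

LEMMA 4.4. *If $Z$ is the maximum of $\sum\phi$ over clear families, then*

$$Ee^Z\le\exp\Big\{e^q\int(e^\phi-1)e^{-\mu(V)}d\mu^q\Big\}.$$

PROOF. Subfamilies of clear families are clear. Hence $e^Z\le\sum\prod(e^\phi-1)$, the sum being over all clear families, including the empty one. Suppose $i$ given tuples have disjoint intervals of total probability $\pi$. The other observations avoid them with probability $(1-\pi)^{n-qi}\le e^{qi}e^{-n\pi}$. There are at most $n^{qi}/i!$ choices of indices. Integrate, and sum over $i$. ∎

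The sample divides the line into $n+1$ open *gaps*. For a bounded interval $G=(y_1,y_2)$ of length $d$, define

$$\Gamma_i=d(1+d)\exp\{g_0(y_i)+3R_G(g_0)^{1/2}\},\qquad\zeta(G)=\mu(G)+\max(0,-\log\Gamma_1,-\log\Gamma_2).$$

For a half line put $\zeta(G)=\mu(G)$. A large value of $\zeta$ marks a gap as unusually long or unusually short. Call an observation *isolated* if there is no other within distance 4, and put

$$\xi(y)=1+\Big\{\max_{[y-1,y+1]}g_0-g_0(y)-12R_{[y-2,y+2]}(g_0)^{1/2}\Big\}_+ .$$

Let $K$ be a large constant; $C_K$ denotes constants depending only on $K$. Write $Tz=\max\{-1,\min(z,K)\}$ and $\|v\|_J^2=R_J(v)+\int_J\min(1,v^2)\,d\mu$. Finally, let $\Sigma_J(v)$ be the sum of $\{\zeta(G)-K/4\}_+$ over the gaps having an endpoint $X\in J$ with $v(X)>1$.

LEMMA 4.5. *Let $J$ be a run with $w(J)\le k$, where $k\ge1$, and let $K$ exceed a suitable absolute constant. With probability at least $1-5e^{-k}$,*

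$$\max\Big\{\Big|\int_JTv\,d\nu\Big|,\ \Sigma_J(v)\Big\}\le K^{-2}\|v\|_J^2+C_Kk\quad\text{for all }v\in S, \tag{4.3}$$

$$\sum_{X\in J\text{ isolated}}\xi(X)\le Ck. \tag{4.4}$$

PROOF. Call a cell of $J$ heavy if $\mu(I)>1$; there are at most $k$ of these. Fix an integer $m_I\ge1$ for each heavy cell, put $m=\sum m_I$, and consider the class of $v$ with $\|v\|_I^2\le m_I$ for every heavy $I$.

*An exceptional set.* In a heavy cell write $v=p+r$, expanding at the point $z$ which attains $\tau(I)$. By (2.1), $p$ lies in

$$\mathcal P=\Big\{p:\int_I\min(1,p^2)\,d\mu\le2m_I\Big\}.$$

If $\mu(I)\le2m_I$, put $\Omega_I=I$. Otherwise $\mathcal P$ is compact and spans the quadratics. As in Auerbach's lemma, choose $p_1,p_2,p_3\in\mathcal P$ with the largest absolute determinant. By Cramer's rule, each $p\in\mathcal P$ is a combination of these with coefficients in $[-1,1]$. Put

$$\Omega_I=\{y\in I:\max(|p_1|,|p_2|,|p_3|,m_I^{1/2}|y-z|^{5/2})>\tfrac14\}.$$

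In either case $\Omega_I$ consists of at most 11 intervals, $\mu(\Omega_I)\le112m_I$, and $|v|\le1$ on $I\setminus\Omega_I$ throughout the class.

Let $\Omega$ be the union of the $\Omega_I$ and the other cells of $J$. It is nonrandom, consists of at most $Ck$ intervals, and has $\mu(\Omega)\le C(m+k)$.

*The truncated process.* On $I\setminus\Omega_I$ we have $Tv=p+r$. The integral of each $p_i$ against $\nu$ over this set has variance at most $2m_I$. Also $r(y)$ is the inner product in $L^2(I)$ of $v'''$ with a function $\kappa_y$ of squared norm at most $|y-z|^5$, and

$$E\Big\|\int_{I\setminus\Omega_I}\kappa_y\,d\nu(y)\Big\|^2\le\tau(I)\le1.$$

Hence $E\sup_v|\int_{I\setminus\Omega_I}Tv\,d\nu|\le Cm_I^{1/2}$.

Next divide $I$ into at most $2m_I^{1/5}$ intervals of length at most $m_I^{-1/5}$. On each, a fresh Taylor expansion has $|r|\le1$ and $\int|r'|\le1$, and

$$|(Tv)'|\le|p'|\,1\{-2\le p\le K+1\}+|r'|.$$

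So $Tv$ has variation at most $CKm_I^{1/5}$ on $I$. By symmetrization and Doob's inequality, $E\sup_y|\nu(\Omega_I\cap(-\infty,y])|\le Cm_I^{1/2}$. Integration by parts now gives $E\sup_v|\int_{\Omega_I}Tv\,d\nu|\le CKm_I^{7/10}$.

A cell which is not heavy contributes at most $2Kw(I)$. By Hölder's inequality, $Y=\sup_v|\int_JTv\,d\nu|$ therefore satisfies $EY\le CK(k+k^{3/10}m^{7/10})$.

For a separable class of functions bounded by $K$ and of $L^2(\mu)$ norm at most $\sigma$, Talagrand's inequality (Bousquet, 2002) gives $Y\le2EY+C(\sigma s^{1/2}+Ks)$ with probability at least $1-e^{-s}$. Here $\sigma^2=K^2(m+k)$, so with that probability

$$Y\le CK\{k+k^{3/10}m^{7/10}+(m+k)^{1/2}s^{1/2}+s\}. \tag{4.5}$$

*The gaps.* We first show that, for each fixed $y_1$,

$$\int_{y_2>y_1}(1+\Gamma_2^{-1/2})e^{-\mu(G)/4}\,d\mu(y_2)\le C. \tag{4.6}$$

The term 1 contributes at most 4. The other term contributes at most 2 over $d>1$, by Cauchy–Schwarz.

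For $d\le1$, let $p$ be the Taylor polynomial of $g_0$ at $y_1$, and put $\Pi=\int_Ge^p$ and $\rho=R_G(g_0)^{1/2}$. Then $|g_0-p|\le\rho$ on $G$, so $e^{-\mu(G)/4}\le4e^\rho/(1+\Pi)$. The integrand with respect to $dy_2$ is thus at most $4d^{-1/2}e^{p(y_2)/2}/(1+\Pi)$. By (4.2), the range where $2^i\le1+\Pi<2^{i+1}$ contributes at most $C2^{-i/2}$. This proves (4.6). The same bound holds with the two endpoints interchanged.

Apply Lemma 4.4 with $V=G$, taking $\phi=\frac18\{\zeta(G)-K/4\}_+$ if an endpoint lies in $\Omega$, and $\phi=0$ otherwise. Where $\phi>0$,

$$(e^\phi-1)e^{-\mu(G)}\le e^{-K/16}e^{-3\mu(G)/4}(1+\Gamma_1^{-1/2}+\Gamma_2^{-1/2}).$$

Moreover $\mu(G)\ge a(y_i)$ for both $i$, where $a(y)$ is the infimum of the $\mu$-masses of intervals joining $y$ to $\Omega$. Since $\Omega$ has at most $Ck$ components, $\int e^{-a/2}d\mu\le C(m+k)$. With (4.6) this gives $\log Ee^Z\le Ce^{-K/16}(m+k)$.

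Taking alternate bounded gaps gives two clear families. Hence, with probability at least $1-e^{-s}$, the bounded gaps contribute at most

$$16Z\le Ce^{-K/16}(m+k)+16s \tag{4.7}$$

to $\Sigma_J(v)$, throughout the class. Each unbounded gap has $\mu$-mass at most $k$ except with probability $e^{-k}$.

*The union bound.* Take $s=\gamma m+k\log(e/\gamma)$, where $0<\gamma<1$. The sum of $e^{-s}$ over all choices of the $m_I$ is at most $e^{-k}$. If $K$ is large and $\gamma$ is small in terms of $K$, both (4.5) and (4.7) are at most $K^{-2}m+C_Kk$. Every $v$ belongs to a class with $m\le\|v\|_J^2+k$. So (4.3) fails with probability at most $4e^{-k}$.

*Isolated observations.* Put $W_i=[i-1,i+2]$. For $y\in[i,i+1)$ we have $[y-1,y+1]\subset W_i\subset[y-2,y+2]$. On $W_i$, the function $g_0$ is within $3R_{W_i}(g_0)^{1/2}$ of a quadratic. Thus (4.1) gives $\int_{[i,i+1)}e^{\xi/2}d\mu\le C\mu(W_i)$.

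Apply Lemma 4.4 with $q=1$, $V(y)=[y-2,y+2]$ and $\phi=\frac12\xi1_J$. Summing over the unit intervals which meet $J$,

$$\log Ee^Z\le C\sum\min\{1,\mu(W_i)\}\le Ck .$$

The isolated observations form a clear family, so (4.4) fails with probability at most $e^{-k}$. ∎

**5. Large values of the error at the observations.** Where the data are sparse, $\hat f$ has narrow peaks at the observations, and $u$ can be arbitrarily large there. A comparison of likelihoods would pay for their heights. We avoid this by showing that each peak has $\hat\mu$-mass close to one, so that its height cancels in (3.2).

For an observation $X$, let $X'$ be a nearest neighbour, and put $d=|X-X'|$ and $W=[X-d,X+d]$. A smooth function $\chi$ with values in $[0,1]$, vanishing outside $J$, is *admissible* if every observation with $\chi(X)>0$ satisfies

$$W\subset J,\qquad|\chi^{(i)}|\le Cd^{-i}\ \text{ on }[X-d/2,X+d/2],\quad i=1,2,3.$$

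LEMMA 5.1. *Suppose that (4.3) and (4.4) hold, that $R(g_0)\le k$, and that $K$ exceeds a suitable absolute constant. If $\chi$ is admissible and $v=\chi u\in S$, then*

$$\int v\,d(N-\hat\mu)\le\tfrac14R(v)-\tfrac14H(v)-\int(v+1)_-\,dN+CK^{-1/2}\mathcal E_J(u)+C_Kk .$$

PROOF. Consider the observations with $\chi(X)>0$ and $U=u(X)>K$. For each, let $\zeta_1,\zeta_2$ be the values of $\zeta$ on the two adjacent gaps, and put

$$\rho^2=2R_W(u)+2R_W(g_0),\qquad\Phi=\rho^2+H_W(u)+\{u(X')+1\}_- .$$

Then $R_W(\hat g)\le\rho^2$. Almost every point lies in at most two of the intervals $W$, and an observation is the nearest neighbour of at most two others. Therefore

$$\sum\Phi\le4\mathcal E_J(u)+4k. \tag{5.1}$$

We distinguish three cases.

*Case 1: $\Phi>U^{3/2}$.* Then $U\le K^{-1/2}\Phi$.

*Case 2: $\Phi\le U^{3/2}$ and $d<2U^2$.* Put $y=X+s(X'-X)$ for $|s|\le1$, and

$$\Delta=1+\{\hat g(X)-\hat g(X')\}_++\rho d^{5/2}.$$

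Then $\hat g(y)=\hat g(X)+a_1s+a_2s^2+r$, with $a_1+a_2\ge-\Delta$ and $|r|\le\Delta s^2$. It follows that $\hat g(y)\ge\hat g(X)-2\Delta s^2$, for $s\ge0$ if $a_1\ge0$ and for $s\le0$ if $a_1<0$. Hence

$$d\Delta^{-1/2}e^{g_0(X)+U-2}\le\hat\mu(W)\le2\mu(W)+2\Phi .$$

Put $\sigma=\{g_0(X)-g_0(X')\}_+$. Since $-u(X')\le1+\Phi$, we have $\Delta\le CU^6(1+\sigma)$. Taking logarithms, and using $\sigma-g_0(X)=-\min\{g_0(X),g_0(X')\}$, we obtain

$$U\le C\log U+\mu(W)+\sigma-g_0(X)-\log d\le C\log U+3U^{3/4}+\zeta_1+\zeta_2 .$$

For large $K$ one of the $\zeta_i$ is at least $U/4$. Thus $U-K\le4\sum_i(\zeta_i-K/4)_+$.

*Case 3: $\Phi\le U^{3/2}$ and $d\ge2U^2$.* Call such an observation a *peak*. It is isolated. Put $D=d/2$, $B_X=(X-D,X+D)$ and $\beta_X(y)=\beta((y-X)/D)$. The intervals $B_X$ are disjoint. Apply (3.1) in turn to $\beta((y-X)/d)$, to $(y-X)^2\beta_X$ and to $\beta_X\chi$. This gives

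$$\hat\mu(B_X)\le1+C\rho D^{-5/2}\le C,\qquad\int(y-X)^2\beta_X\,d\hat\mu\le C\rho D^{-1/2}, \tag{5.2}$$

$$Q_X:=\int\beta_Xv\,d(N-\hat\mu)=U[\hat g,\beta_X\chi]+\int\beta_X\chi\,(U-u)\,d\hat\mu . \tag{5.3}$$

The first term in (5.3) is at most $CU\rho D^{-5/2}\le C\rho$. By (5.2) and the inequality $u_-e^u\le1$, the part of the second term with $|y-X|>1$ is at most

$$CU\rho D^{-1/2}+\mu(B_X)\le C\rho+\mu(B_X).$$

On $B=[X-1,X+1]$ we have $U-u\le(\hat g^*-\hat g)+\xi(X)+12\rho$, where $\hat g^*=\max_B\hat g$. By Jensen's inequality and (4.1),

$$\frac1{\hat\mu(B)}\int_B(\hat g^*-\hat g)\,d\hat\mu\le2\log\frac{\int_Be^{(\hat g^*+\hat g)/2}}{\int_Be^{\hat g}}\le C(1+\rho).$$

Since $\hat\mu(B)\le C$ and $\xi\ge1$, we conclude that $Q_X\le C\{\rho+\xi(X)\}+\mu(B_X)$. Now $\mu(B_X)\le\zeta_1+\zeta_2$, and so

$$Q_X+(K+2)\mu(B_X)+\hat\mu(B_X)\le K^{-1}\Phi+C_K\xi(X)+(K+3)\sum_i(\zeta_i-K/4)_+ . \tag{5.4}$$

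To combine the cases, let $O$ be the complement of the union of the $B_X$. On $O$ use $ve^u\ge ve^v$, and on $B_X$ use $-(1-\beta_X)ve^u\le1$. Then

$$\int v\,d(N-\hat\mu)\le\sum_{\rm peaks}\{Q_X+\mu(B_X)\}+\int_Ov\,dN-\int_Ove^v\,d\mu .$$

Write $v=Tv+(v-K)_+-(v+1)_-$, and note that $v>0$ at each peak. We also have $ze^z-Tz\ge\frac12(e^{z/2}-1)^2$ for all $z$, and $H_{B_X}(v)\le\mu(B_X)+\hat\mu(B_X)$. The last display is therefore at most

$$-\tfrac12H(v)-\int(v+1)_-\,dN+\int Tv\,d\nu+\int_O(v-K)_+\,dN+\sum_{\rm peaks}\{Q_X+(K+2)\mu(B_X)+\hat\mu(B_X)\}.$$

By (4.3), the third term is at most $\frac14\{R(v)+H(v)\}+C_Kk$. By Cases 1 and 2, (5.4) and (4.4), the last two terms together are at most

$$2K^{-1/2}\sum\Phi+CK\,\Sigma_J(u)+C_Kk .$$

Finally use (5.1), and the bound $\Sigma_J(u)\le7K^{-2}\mathcal E_J(u)+C_Kk$ from (4.3). ∎

**6. Localization of the error.** Fix $x$. Let $J(k)$ be the largest run which contains the cell of $x$ and has weight at most $k$ on each side of that cell. It is the whole line when $k\ge n$.

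LEMMA 6.1. *There are absolute constants $\Lambda\ge1$ and $C_0\ge2$ with the following property. Suppose $t\ge1$ and $R(g_0)\le2t$. With probability at least $1-e^{-t}$, for every $k=2^iC_0t$, $i=0,1,\dots$, there is a function $\chi_k$ with values in $[0,1]$, equal to 1 on $J(k)$ and to 0 outside $J(2k)$, such that*

$$\mathcal E_{J(k)}(u)\le\mathcal E(\chi_ku)\le\Lambda k .$$

PROOF. We choose constants in the following order: a large integer $M$ and a large $K$; then $\Lambda$; then a small $\eta$; and finally $C_0$. Fix $k$ and write $J=J(2k)$.

*The good event.* On a side where $J$ is bounded, the part of $J\setminus J(k)$ on that side has weight at least $k-1$. Divide it into $4(M+1)$ runs, called *pieces*, each of weight at least $k/\{8(M+1)\}$. Group them into $M+1$ *blocks* of four consecutive pieces.

Put $b=1/\{600(M+1)\}$. By Lemma 4.1, if $C_0$ is large then each piece satisfies $\int_P\delta_P^5\,d\mu\ge2bk$. Let $P^\circ=\{y\in P:\delta_P>\eta\}$. We require that the conclusions of Lemma 4.5 hold for $J$, with $5k$ in place of $k$, and that every piece contains an observation and satisfies

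$$\int_{P\setminus P^\circ}\delta_P^5\,d\mu\ge bk\qquad\text{or}\qquad\min\{\mu(P^\circ),2N(P^\circ)\}\ge bk. \tag{6.1}$$

If the first inequality fails, then $\mu(P^\circ)\ge bk$. By the binomial Chernoff bound, the requirements therefore fail with probability at most $5e^{-5k}+16(M+1)e^{-bk/8}$. The sum of these bounds over all our values of $k$ is at most $e^{-t}$ if $C_0$ is large. Assume from now on that none fails.

*The cost of cutting off.* Suppose that alternative (ii) of Lemma 4.2 holds for some $v$ on a piece $P$, with $\lambda=\eta^{-3}$. Then $\min(1,v^2)\ge\eta^{-5}\delta_P^5$ on $P\setminus P^\circ$, and $|v|\ge\eta^{-1/2}$ on $P^\circ$.

In the first case of (6.1) this gives $H_P(v)\ge\eta^{-5}bk/7$. In the second case it gives $H_P(v)\ge bk/(4\eta)$ if $v$ is positive. So for small $\eta$,

$$\text{either}\quad H_P(v)>6\Lambda k,\qquad\text{or}\quad v\le-\eta^{-3}\delta_P^{5/2}\ \text{on }P\ \text{ and }\ N(P^\circ)\ge bk/2. \tag{6.2}$$

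In the latter event $\int_P(v+1)_-\,dN\ge(\eta^{-1/2}-1)bk/2$. For small $\eta$, we thus have $\mathcal E_P(v)>6\Lambda k$ in all cases.

*The induction.* We work downwards in $k$. If $k\ge n$, put $\chi_k=1$. Otherwise assume that $\mathcal E_J(u)\le2\Lambda k$. On each side where $J$ is bounded, choose among the $M$ inner blocks one, $B$, with $R_B(u)\le\mathcal E_J(u)/M$. Let $\chi_k$ pass from 1 to 0 across $B$ as a rescaled copy of a fixed smooth step. On a side where $J$ is unbounded, let $\chi_k$ remain equal to 1.

This function is admissible. The outermost block contains an observation, which ensures that $W\subset J$. Also $B$ contains an observation other than $X$, so $|B|\ge d/2$ whenever $B$ meets $[X-d/2,X+d/2]$.

Put $v=\chi_ku$. The induction hypothesis excludes alternative (ii) of Lemma 4.2 for $u$. Taking $C_0\ge\eta^{-6}$, we get $R_B(v)\le C\{\mathcal E_J(u)/M+k\}$ on each chosen block. The function $(u'''-v''')v'''$ vanishes outside these blocks, and $|[g_0,v]|\le\frac14R(v)+k$. Hence

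$$[\hat g,v]\ge\tfrac34R(v)-C\{\mathcal E_J(u)/M+k\}.$$

Combining this with (3.2) and Lemma 5.1 gives

$$\mathcal E(v)\le C(M^{-1}+K^{-1/2})\mathcal E_J(u)+C_Kk .$$

The constants here do not depend on $M$, $\Lambda$, $\eta$ or $C_0$. Choose $M$ and $K$, and then $\Lambda$, so that the right side is at most $\frac14\mathcal E_J(u)+\frac12\Lambda k$.

For $k\ge n$ we have $v=u$ and $\mathcal E(u)<\infty$, so $\mathcal E(u)\le\Lambda k$. This starts the induction. For smaller $k$, the induction hypothesis gives $\mathcal E(v)\le\Lambda k$. ∎

**7. The main result.** We return to a general smoothing parameter. Let $F_0$ be the distribution function of $f_0$.

THEOREM 7.1. *There is an absolute constant $C$ for which the following holds. Let $n\ge2$, $t\ge1$ and $L>0$. Let $\hat f$ maximize (1.1) with $\alpha=t/L$, for $n$ independent observations from any $f_0\in\mathcal F(L)$. For each $x$, with probability at least $1-e^{-t}$, there is $v\in S$ such that*

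$$\hat f=f_0e^v\ \text{ on }\{y:n|F_0(y)-F_0(x)|\le t\},\qquad R(v)\le CL,\qquad\int(e^{v/2}-1)^2f_0\le Ct/n .$$

*On this event, for $j=0,1,2$,*

$$|(\log\hat f)^{(j)}(x)-(\log f_0)^{(j)}(x)|\le C\,\omega_j(f_0,x;L,Ct/n). \tag{7.1}$$

*With probability at least $1-ne^{-t}$, inequality (7.1) holds for all real $x$ at once.*

REMARKS. By Theorem 2.1, the right side of (7.1) is a constant multiple of the lower bound for a sample of size $n/(4C)$, provided $4\le t\le n/(4C)$. That lower bound applies even to an estimator which is told that the density is one of two given ones. Calibrating $\hat f$ for the class $\mathcal F(4L)$ of Theorem 2.1 costs only a factor of two, by (2.3).

The same $\alpha$ serves for every $n$, $x$ and $j$. Moreover any fixed $\alpha$ may be used without knowing the roughness. The theorem then applies for all $t\ge\max\{1,\alpha R(\log f_0)\}$, with $L=t/\alpha$.

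PROOF. Rescale so that $\alpha=\frac12$ and $L=2t$. Apply Lemma 6.1 with $k=C_0t$, and take $v=\chi_ku$. The stated interval lies in $J(k)$, because $k\ge t+1$. By (2.2) and (2.3), inequality (7.1) holds at every point of that interval. The intervals belonging to the points $F_0^{-1}(i/n)$, $1\le i<n$, cover the line, which gives the last assertion. ∎

**8. Confidence intervals.** The modulus in (7.1) depends on $f_0$. It can be replaced by the modulus at $\hat f$, even where $\hat f/f_0$ is far from one.

THEOREM 8.1. *There are absolute constants $C_1$ and $C_2$ for which the following holds. Under the conditions of Theorem 7.1, put $\hat r_j(x)=C_1\omega_j(\hat f,x;L,C_1t/n)$. For each $x$, with probability at least $1-e^{-t}$,*

$$|(\log\hat f)^{(j)}(x)-(\log f_0)^{(j)}(x)|\le\hat r_j(x)\le C_2\,\omega_j(f_0,x;L,C_2t/n),\qquad j=0,1,2 .$$

*With probability at least $1-ne^{-t}$ this holds for all real $x$ at once.*

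REMARK. The intervals $(\log\hat f)^{(j)}(x)\pm\hat r_j(x)$ thus have guaranteed coverage over $\mathcal F(L)$. Their lengths match the lower bound of Theorem 2.1(b) at each density, in the sense explained after Theorem 7.1.

PROOF. Take $\alpha=\frac12$, and work on the event and with the notation of the proof of Lemma 6.1. Put $k_0=C_0t$, $C_1=2\Lambda C_0$ and $v=\chi_{k_0}u$. Then $R(v)\le\Lambda k_0$ and

$$\int(e^{-v/2}-1)^2d\hat\mu=\int(e^{(u-v)/2}-e^{u/2})^2d\mu\le H_{J(2k_0)}(u)\le C_1t .$$

Using $-v$ in the modulus at $\hat f$, together with (2.3), gives the first inequality throughout $J(k_0)$.

For the second, let $z\in S$ satisfy $R(z)\le2t$ and $\int(e^{z/2}-1)^2d\hat\mu\le C_1t$. Let $k$ be the least number $2^ik_0$ with $bk/16>C_1t$, so that $k\le Ct$. Put $z^*=u+z$. Then

$$H_{J(2k)}(z^*)\le5\Lambda k,\qquad R_{J(2k)}(z^*)\le6\Lambda k .$$

We claim that alternative (ii) of Lemma 4.2, with $\lambda=\eta^{-3}$, cannot hold for $z^*$ on a piece $P$ at level $k$. If it did, the second part of (6.2) would apply. On $P'=\{y\in P:\delta_P>\eta/2\}$ we would then have $z^*\le-\eta^{-1/2}/6$. Provided $\eta$ was chosen small enough,

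$$\int_{P'}e^z\,d\hat\mu=\int_{P'}e^{z^*}d\mu\le\{\exp(\eta^{-1/2}/12)-1\}^{-2}H_P(z^*)\le bk/16 .$$

Next take a smooth $\psi$ with $1_{P^\circ}\le\psi\le1_{P'}$ and $R(\psi)\le C\eta^{-5}$. By (3.1), provided $C_0$ was chosen large enough,

$$\hat\mu(P')\ge N(P^\circ)-C(\Lambda k\eta^{-5})^{1/2}\ge bk/4 .$$

Minkowski's inequality now gives $\int(e^{z/2}-1)^2d\hat\mu\ge bk/16>C_1t$, a contradiction.

Alternative (i) therefore holds on the blocks where $\chi_k$ varies, and $R(\chi_kz^*)+H(\chi_kz^*)\le Ct$. So $z^{*(j)}$ obeys a bound of the form (7.1) on $J(k_0)$. The same is true of $u^{(j)}$, and hence of $z^{(j)}$. Take the supremum over $z$. The simultaneous statement follows as in Theorem 7.1. ∎

**9. Rates in the body and in the tails.** The error of $\hat f$ can now be found by evaluating a deterministic quantity. We write $\asymp$ for equality up to constant factors.

LEMMA 9.1. *Suppose $f\ge a$ on an interval $B$ of length $b$, where $ab>35h$, and let $D=\operatorname{dist}(x,B)$. Then*

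$$\omega_0(f,x;L,h)\le C(1+D/b)^2\{h/(ab)\}^{1/2}+CL^{1/2}(b+D)^{5/2}.$$

PROOF. A feasible $v$ has $\int_B\min(1,v^2)\le7h/a$. So the first, third and last fifths of $B$ each contain a point where $v^2\le35h/(ab)$. Expand $v$ at a point of $B$, bound the Taylor polynomial by interpolation at these three points, and bound the remainder by (2.1). ∎

For example, put $b=\{h/(Lf(x))\}^{1/6}$. Suppose that $Lb^5<1/35$ and that $\frac12\le f/f(x)\le2$ on $[x-b,x+b]$. The lemma and the perturbation $-cL^{1/2}b^{5/2}\beta((y-x)/b)$ give

$$\omega_0(f,x;L,h)\asymp L^{1/12}\{h/f(x)\}^{5/12}.$$

The width $b$ is proportional to $f(x)^{-1/6}$, in agreement with the equivalent kernel of Silverman (1984). The next result concerns points beyond the range of the data.

THEOREM 9.2. *Suppose that $R(\log f_0)<\infty$ and that $-(\log f_0)'(y)/y$ has a finite positive limit as $y\to\infty$. For large $n$, let $x_n$ be the largest solution of $nf_0(x)=1$, and put $\varepsilon_n=(\log n)^{-1/2}\log\log n$. Then $\Pr(\max X_i<x_n)\to1$. For fixed positive $L$ and $t$, and uniformly in $d\ge0$,*

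$$\omega_0(f_0,x_n+d;L,t/n)\asymp(d+\varepsilon_n)^{5/2}\quad\text{as }n\to\infty,$$

*with constants depending on $f_0$, $L$ and $t$. Consequently, for any fixed $\alpha>0$ and any sequence $d_n\ge0$,*

$$\log\{\hat f(x_n+d_n)/f_0(x_n+d_n)\}=O_p\{(d_n+\varepsilon_n)^{5/2}\}.$$

REMARK. The conditions hold for every finite normal mixture. The ratio $\hat f/f_0$ tends to one in probability at points beyond the largest observation, out to densities of order $n^{-1}\exp\{-o(\sqrt{\log n})\}$. By Theorem 2.1, no estimator can guarantee this further out against all alternatives of comparable roughness.

PROOF. We have $x_n\asymp(\log n)^{1/2}$, and $1-F_0(y)\asymp f_0(y)/y$ for large $y$. Hence $n\{1-F_0(x_n)\}\to0$, which is the first assertion.

On $B=[x_n-2A\varepsilon_n,x_n-A\varepsilon_n]$ we have $nf_0\ge(\log n)^4$, if $A$ is a large enough constant. Lemma 9.1 then gives the upper bound for the modulus.

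For the lower bound define $q$ by $1-F_0(q)=t/n$. Then $nf_0(q)\asymp(\log n)^{1/2}$, so $x_n-q\asymp\varepsilon_n$. Put $D=x_n+d-q$. Let $v$ vanish on $(-\infty,q]$ and have third derivative $-(L/D)^{1/2}1_{[q,q+D]}$. Since $v\le0$ it is feasible, and $|v(x_n+d)|=L^{1/2}D^{5/2}/6$.

The last assertion follows from Theorem 7.1, with $t$ large and $L=t/\alpha$. ∎

**10. Discussion.** For the penalty whose null family is the normal, one global smoothing parameter gives the best order of accuracy at every point of the line, relative to the class defined by that penalty. No claim is made that this choice exploits any further smoothness of $f_0$. The constants produced by the proofs are large, so the intervals of Section 8 would need sharper calibration before practical use.

The results are restricted to the third derivative penalty in one dimension. Inequality (4.1) fails for polynomials of higher degree, which can have peaks of very different widths, so higher order penalties would need a different treatment of Section 5. In several dimensions the boundary of a neighbourhood can meet many sparsely occupied cells, and we do not know whether the local modulus is still attained.
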